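# Hierarchical Multi-Task Learning with Few Examples per Task: a Root Law Based on the Order of the Transformation Group

Claude

*Autonomous unpublished manuscript*

## Abstract

Cascade methods for multi-task learning pool related tasks into one, forgetting which examples came from the same task. Methods that keep the tasks apart rely on many examples from each. We study the range in between. Tasks are related by a group of at most $N$ transformations, auxiliary tasks are plentiful, and each supplies only $k$ examples. We ask how much is left for the target task to learn.

For every fixed $k\ge2$ we show that the worst-case sample complexity of the target is of order $\min\{D,N^{1/\lfloor k/2\rfloor}\}/\epsilon^2$, where $D$ is the VC-dimension of the hypothesis space. In the noise-free case $\epsilon^2$ is replaced by $\epsilon$. About $2\log_2N$ examples per auxiliary task reduce the target's cost to order $\log N/\epsilon^2$ at every accuracy, although identifying the best class of equivalent hypotheses may take $N$ examples per task. We also give a cascade for a full hierarchy of tasks. For fixed $k$ it attains the first of these bounds up to a logarithm, from polynomially many tasks, and it assumes only that the tasks are related.

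## 1. Introduction

Related tasks are usually either pooled into a single sample or fitted one by one. Here we consider pooling them in blocks of $k$ examples, each block coming from one task, and we determine how the value of the pooled data depends on $k$.

The theory of learning an inductive bias from several tasks was developed in (Baxter, 2000). In (Ben-David and Borbely, 2008), tasks are related by a group $\mathcal F$ of domain transformations. The auxiliary tasks select a class of hypotheses equivalent under $\mathcal F$, and the target selects a member of that class. For excess error $\epsilon$, the guarantee asks every task for at least of order $1/\epsilon^2$ examples. (Zweig and Weinshall, 2013) extended this model to a hierarchy and proposed a cascade that pools the tasks of each level. Their bounds count only the pooled examples, but rest on two further assumptions, called transformation-multiplicativity and indifference.

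More recent studies ask for the least number of examples per task that makes bias learning possible. In the noise-free case a number independent of $\epsilon$ can suffice (Aliakbarpour et al., 2024; Alon et al., 2024). The agnostic bounds of (Aliakbarpour et al., 2024) again use at least of order $1/\epsilon^2$. For mixtures of $N$ distributions, (Vandermeulen and Scott, 2015) show that identification takes groups of $2N-1$ examples in the worst case.

In this work we fix $k$, typically far below such thresholds, and ask what the auxiliary tasks are still worth. For a group of order at most $N$, they replace a large VC-dimension $D$ by the following quantity, which is optimal up to a constant factor in each column.

| Examples per auxiliary task | $1$ | $2,3$ | $4,5$ | $6,7$ | $\ge2\lceil\log_2N\rceil$ |
|---|---|---|---|---|---|
| Dimension left for the target | $D$ | $N$ | $N^{1/2}$ | $N^{1/3}$ | $\log N$ |

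The closest technique is that of (Diakonikolas and Kane, 2020). They observed that moments of degree $2s$ reveal the polynomials of degree $s$ vanishing on $N$ hidden vectors. They covered the near-zero set of these polynomials, within the unit ball, by $(2sN/\epsilon)^{O(s^2N^{1/s})}$ Euclidean balls of radius $\epsilon$, and obtained faster algorithms for mixture models. The case $s=1$ is the familiar reduction to a subspace, as in (Rabani et al., 2014).

We start from their observation. Our main new step is a packing bound in Hellinger distance that holds at every scale with no logarithmic loss. It combines Macaulay's theorem on Hilbert functions with a lemma on the linear independence of product distributions. The matching lower bound uses the $k$-wise independent sample spaces of (Alon et al., 1986), and the exponent $\lfloor k/2\rfloor$ is that of the bound of (Rao, 1947) for orthogonal arrays.

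Section 2 describes the setting and the block cascade. Section 3 bounds the ambiguity that remains when the law of a block is known exactly. Section 4 turns to finite samples, first for one stage (Theorem 2), then for the hierarchy (Theorem 3), and finally without the logarithm (Theorem 4). Section 5 proves the lower bounds and states the two-sided result (Theorem 5).

## 2. Block Multi-Task Paradigm

Section 2.1 recalls the model of related tasks. Section 2.2 defines pooling in blocks and the quantity we wish to determine. Section 2.3 presents the learning procedure.

### 2.1. Task Relatedness Background

Let $\mathcal X$ be a domain, taken countable to avoid questions of measurability. Let $\mathcal F$ be a group of permutations of $\mathcal X$ with $|\mathcal F|\le N$. Let $\mathbb H\subseteq\{0,1\}^{\mathcal X}$ be closed under $\mathcal F$, with $VCdim(\mathbb H)\le D$ and $D\ge1$. We write $[h]_{\sim_{\mathcal F}}=\{h\circ f:f\in\mathcal F\}$.

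For a distribution $Q$ on $\mathcal X\times\{0,1\}$, put
$$Er^Q(h)=Q\{(x,b):h(x)\ne b\},\qquad Er^Q(\mathbb H)=\inf_{h\in\mathbb H}Er^Q(h).$$
We denote by $fQ$ the law of $(f(x),b)$ when $(x,b)\sim Q$.

The learner knows $\mathbb H$ and $\mathcal F$. It receives $m$ examples from an arbitrary target distribution $P$, and $k$ examples from each of $n$ auxiliary distributions $f_1P,\dots,f_nP$. The elements $f_i\in\mathcal F$ are arbitrary and unknown, and all examples are independent.

From the hierarchical decomposition of (Zweig and Weinshall, 2013) we keep only two chains. These are the sets of tasks $\mathcal T_0\supset\dots\supset\mathcal T_L$ and the finite groups $\mathcal F=\mathcal F_0\supseteq\dots\supseteq\mathcal F_L=\{id\}$. The set $\mathcal T_L$ holds the target alone, and every task in $\mathcal T_l$ has distribution $fP$ for some $f\in\mathcal F_l$.

Throughout, $C$ denotes a sufficiently large absolute constant, which may change between occurrences.

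### 2.2. Pooling in Blocks

**Definition 1** The *block law* of $Q$ is
$$M_k(Q)=\frac1{|\mathcal F|}\sum_{f\in\mathcal F}(fQ)^{\otimes k}.$$

For each auxiliary task, the learner draws a uniform element of $\mathcal F$ and applies it to all $k$ inputs of that task. Whatever the $f_i$ are, the resulting *blocks* are independent draws from $M_k(P)$. When tasks are spread evenly over the group, $M_1(P)$ is the unified task of (Zweig and Weinshall, 2013).

**Definition 2** Let
$$\mathcal E(N,k,D,m)=\sup_{\mathcal X,\mathbb H,\mathcal F}\ \inf_{n,\ \text{learner}}\ \sup_{P,f_1,\dots,f_n}\Big(\mathbb E\,Er^P(h^\diamond)-Er^P(\mathbb H)\Big),$$
where $h^\diamond$ is the learner's output. The learner may be randomized, and $h^\diamond$ need not lie in $\mathbb H$. Let $\mathcal E_0(N,k,D,m)$ be the same quantity with $P$ restricted by $Er^P(\mathbb H)=0$.

Our upper bounds involve
$$r_k(N)=\min\{sN^{1/s}: s\text{ an integer},\ 1\le s\le k/2\},\qquad r_1(N)=\infty .$$

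The block law need not determine the best class $[h]_{\sim_{\mathcal F}}$. Let $N$ be odd, let $\mathcal F$ be the translations of $\mathcal X=\mathbb Z_N$, and let $\mathbb H$ contain all hypotheses. Take $x$ uniform and
$$\Pr(b=1\mid x)=\tfrac12\big(1+\cos(2\pi x/N+\phi)\big).$$
Each entry of $M_k(P)$ averages a trigonometric polynomial of degree at most $k$ over $N$ equally spaced points. For $k<N$ it is therefore independent of $\phi$. Yet the optimal hypotheses for $\phi=0$ and $\phi=\pi$ are unique and complementary. Since $N$ is odd, they are not translates of each other. For this reason our cascade passes several classes to the next level.

### 2.3. Learning Paradigm - the Block Cascade

The *risk vector* of $Q$ is $v_Q=(Er^Q(h))_{h\in\mathbb H}$. For a polynomial $p$ in the variables $v(h)$, let $\|p\|$ be the sum of the absolute values of its coefficients. Then $\|pq\|\le\|p\|\|q\|$, and $|p(v)|\le\|p\|$ on $[0,1]^{\mathbb H}$. Put
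$$\Lambda_Q(p)=\frac1{|\mathcal F|}\sum_{f\in\mathcal F}p(v_{fQ}).$$
Consider a monomial $p=v(h_1)\cdots v(h_j)$ with $j\le k$. Then $\Lambda_Q(p)$ is the $M_k(Q)$-probability that $h_i$ errs on the $i$th example for every $i\le j$. Let $\hat\Lambda(p)$ be the frequency of this event among the observed blocks.

**Definition 3** Given $\epsilon\in(0,1]$ and an integer $1\le s\le k/2$, put $\beta=\epsilon/(24N)$ and $\eta=\beta^{4s+5}$. The *pruning step* is the following procedure.

1. Call $Q$, and its risk vector, *plausible* if $|\Lambda_Q(p)-\hat\Lambda(p)|\le\eta$ for all monomials $p$ of degree at most $2s$. If nothing is plausible, return any single class $[h]_{\sim_{\mathcal F}}$.
2. Choose a maximal set $A$ of plausible risk vectors whose pairwise sup-distances exceed $\epsilon/3$.
3. For each $v\in A$ choose $h_v\in\mathbb H$ with $v(h_v)\le\inf_hv(h)+\epsilon/3$.
4. Return $\mathbb H'=\bigcup_{v\in A}[h_v]_{\sim_{\mathcal F}}$.

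**Definition 4** The *block cascade* with parameters $\epsilon_l,s_l$ is the following procedure.

1. Set $\mathbb H^0=\mathbb H$.
2. For $l=0,\dots,L-1$, obtain $\mathbb H^{l+1}$ by pruning $\mathbb H^l$. Use the group $\mathcal F_l$, its order $N_l$, the parameters $\epsilon_l,s_l$, and the tasks in $\mathcal T_l\setminus\mathcal T_{l+1}$.
3. Output $h^\diamond\in\mathbb H^L$ with the least empirical error on the target sample.

## 3. The Ambiguity Left by Pooling

In this section the examples range over a finite set $Z$ on which $\mathcal F$ acts, and $k\ge2$. A *fibre* is a set of distributions of the form
$$\mathcal Q=\{Q:M_k(Q)=M_k(P)\}.$$
We show that every fibre can be learned as if it had $O(r_k(N))$ parameters, regardless of $|Z|$. Section 3.1 shows that the tensor powers of its members span a small space. Section 3.2 shows that a large local packing would span a large one. Section 3.3 combines the two.

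We fix the $s$ attaining $r=r_k(N)=sN^{1/s}$ and put $R=\lceil r\rceil$.

### 3.1. Growth of the Hilbert Function

Let $\mathsf h(t)=\dim\operatorname{span}\{Q^{\otimes t}:Q\in\mathcal Q\}$. This is also the dimension of the space of forms of degree $t$ on $\mathbb R^Z$, restricted to $\mathcal Q$. Thus $\mathsf h$ is the Hilbert function of a polynomial ring modulo a homogeneous ideal.

We use the following consequence of Macaulay's theorem (Macaulay, 1927; Bruns and Herzog, 1993, Theorem 4.2.10). For every such Hilbert function and all integers $t\ge1$, $R\ge0$,
$$\mathsf h(t)\le\binom{R+t}{t}\quad\Longrightarrow\quad\mathsf h(t+1)\le\binom{R+t+1}{t+1}.\tag{1}$$

**Lemma 1** Every fibre satisfies $\mathsf h(t)\le\binom{R+t}{t}$ for all $t\ge s$.

*Proof.* Let $p$ be a form of degree $s$ that vanishes at every $fP$. The number $p(Q)^2$ is a linear function of $Q^{\otimes2s}$, which is a marginal of $Q^{\otimes k}$. Hence $\sum_fp(fQ)^2$ depends only on $M_k(Q)$. This sum is zero for $Q=P$, so $p$ vanishes on all of $\mathcal Q$.

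The restriction to $\mathcal Q$ of a form of degree $s$ is therefore determined by its values at the points $fP$. Consequently
$$\mathsf h(s)\le N\le(R/s)^s\le\binom{R+s}{s}.$$
Now apply (1) repeatedly. ∎

### 3.2. Independence of Tensor Powers

Let $\rho(Q,Q')=\|\sqrt Q-\sqrt{Q'}\|_2\in[0,\sqrt2]$ be the Hellinger distance. Telling apart $J$ distributions at distance about $\epsilon$ may take $\log J/\epsilon^2$ examples. The next lemma says that linear independence appears much earlier, at a power that does not depend on $\epsilon$. Its proof truncates a product distribution to low degree, in the spirit of the low-degree likelihood ratio (Kunisky et al., 2019).

**Lemma 2** Let $J\ge2$ and $\epsilon>0$. Let $Q_0,Q_1,\dots,Q_J$ be distributions on $Z$ with $\rho(Q_i,Q_0)\le\epsilon$ and $\rho(Q_i,Q_j)\ge\epsilon/2$ for all distinct $i,j\ge1$. Then $Q_1^{\otimes t},\dots,Q_J^{\otimes t}$ are linearly independent for every integer $t\ge500\log_2J$.

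*Proof.* Put $q=\lceil8\ln(4J)/\epsilon^2\rceil$. Since $\epsilon/2\le\sqrt2$, we have $q\epsilon^2\le8\ln(4J)+8$. Partition $Z^q$ into sets $B_1,\dots,B_J$ according to which $Q_i^{\otimes q}$ is largest, breaking ties arbitrarily. Then
$$Q_i^{\otimes q}(Z^q\setminus B_i)\le\sum_{j\ne i}\Big(\sum_z\sqrt{Q_i(z)Q_j(z)}\Big)^q\le J(1-\epsilon^2/8)^q\le\frac14.\tag{2}$$

For a complex number $\zeta$, expand
$$\big(Q_0+\zeta(Q-Q_0)\big)^{\otimes q}=\sum_{d\ge0}\zeta^dA_d(Q).$$
Every entry of $A_d(Q)$ is a real polynomial of degree at most $d$ in $Q$.

Fix $i$, and put $a=\sqrt{Q_0}$ and $g=\sqrt{Q_i}-a$. Then $\|g\|_2\le\epsilon$ and $2\langle a,g\rangle=-\|g\|_2^2$. Pointwise on $Z$,
$$Q_0+\zeta(Q_i-Q_0)=(a+\zeta g)^2+(\zeta-\zeta^2)g^2.$$
For $|\zeta|=2$, the $\ell_1$ norm of this vector is at most
$$1+(4-\operatorname{Re}\zeta)\|g\|_2^2+6\|g\|_2^2\le1+12\epsilon^2.$$
The $\ell_1$ norm is multiplicative under tensor products. Cauchy's formula on the circle $|\zeta|=2$ therefore gives $\|A_d(Q_i)\|_1\le2^{-d}e^{12q\epsilon^2}$. With $T=\sum_{d\le t}A_d$, we obtain
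$$\|Q_i^{\otimes q}-T(Q_i)\|_1\le2^{-t}e^{12q\epsilon^2}\le J^{-500}(4eJ)^{96}\le\frac14.\tag{3}$$

Let $p_j(Q)$ be the sum of the entries of $T(Q)$ over $B_j$. By (2) and (3), the vector $(p_j(Q_i))_{j\le J}$ is within $\ell_1$ distance $\frac12+\frac14<1$ of the $i$th unit vector. Hence the matrix $(p_j(Q_i))_{i,j}$ is invertible.

Each $p_j$ has degree at most $t$. Since $\sum_zQ(z)=1$, it agrees on distributions with a linear function of $Q^{\otimes t}$. A linear relation among the $Q_i^{\otimes t}$ would thus give one among the rows of an invertible matrix. ∎

### 3.3. Learning within a Fibre

We recall a classical theorem (Le Cam, 1973; Birgé, 1983). Let $K\ge1$ and let $\mathcal Q$ be a set of distributions. Suppose that for every $\epsilon>0$, no Hellinger ball of radius $\epsilon$ contains more than $e^K$ members of $\mathcal Q$ at pairwise distance at least $\epsilon/2$. Then some estimator $\hat Q$, based on $m$ examples from $Q$, satisfies $\mathbb E\rho(Q,\hat Q)^2\le CK/m$ for every $Q\in\mathcal Q$.

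**Theorem 1** Every fibre $\mathcal Q$ satisfies this packing condition with $K=20r_k(N)$. Hence it has an estimator with
$$\sup_{Q\in\mathcal Q}\mathbb E\,\rho(Q,\hat Q)^2\le\frac{C\,r_k(N)}{m}.$$

*Proof.* Take such a packing with $J\ge2$ members. Let $t=R+\lceil500\log_2J\rceil$, so that $t\ge s$. Lemmas 1 and 2 give
$$J\le\mathsf h(t)\le\binom{R+t}{R}\le\Big(\frac{e(R+t)}{R}\Big)^R.$$
For $x=(\ln J)/R$ this yields $x\le1+\ln(3+722x)$, which forces $x\le10$. Hence $\ln J\le10R\le20r$. ∎

## 4. Block Cascade ERM

So far the block law was known exactly. With finitely many tasks we know only approximate values of $\Lambda_P$. Section 4.1 shows that these still confine the risk vector to a small set. Section 4.2 derives the guarantees of the cascade, and Section 4.3 combines the pruning step with Theorem 1.

### 4.1. Plausible Risk Vectors

We use the notation of Definition 3, assume that some $Q_0$ is plausible, and put $\tau=\beta^{2s+2}$.

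**Lemma 3** For every plausible $Q$ there are real numbers $a_Q(f)$ such that every polynomial $p$ of degree at most $s$ satisfies
$$\Big|p(v_Q)-\sum_{f\in\mathcal F}a_Q(f)\,p(v_{fQ_0})\Big|\le\tau\|p\|.$$

*Proof.* Let $I$ be the space of those $p$ that vanish at every $v_{fQ_0}$. For $p\in I$ we have $\Lambda_{Q_0}(p^2)=0$. Since $Q$ and $Q_0$ are both plausible,
$$p(v_Q)^2\le N\Lambda_Q(p^2)\le2N\eta\|p\|^2\le\tau^2\|p\|^2.$$
By the Hahn-Banach theorem, evaluation at $v_Q$ agrees on $I$ with a functional of norm at most $\tau$ on all polynomials of degree at most $s$. Their difference vanishes on $I$, so it is a linear combination of the evaluations at the points $v_{fQ_0}$. ∎

The next lemma is a version of the covering bound of (Diakonikolas and Kane, 2020), for the sup-norm on arbitrarily many coordinates and with an explicit tolerance. We prove it directly from three known devices. The first is a barycentric spanner (Awerbuch and Kleinberg, 2008). The second is a determinant bound of the kind used for the eluder dimension (Russo and Van Roy, 2013). The third is the Sauer-Shelah induction, whose link to Hilbert functions is discussed in (Moran and Rashtchian, 2016).

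**Lemma 4** Any set $A$ of plausible risk vectors with pairwise sup-distances exceeding $\epsilon/3$ satisfies
$$\ln|A|\le Cs^2N^{1/s}\ln(2N/\epsilon).$$

*Proof.* It suffices to treat finite $A$ with at least two members.

*Step 1: at most $N$ coordinates separate $A$.* For each pair in $A$ choose a witness $h$ on which the two vectors differ by more than $\epsilon/3=8N\beta$. To each witness attach the vector $w_h=(Er^{fQ_0}(h))_{f\in\mathcal F}$. Among these vectors choose a basis $w_{h_1},\dots,w_{h_{N'}}$ of their span with the largest volume. Here $N'\le N$.

By Cramer's rule, each witness has $w_h=\sum_ic_iw_{h_i}$ with $|c_i|\le1$. The linear form $v(h)-\sum_ic_iv(h_i)$ vanishes at every $v_{fQ_0}$. By Lemma 3 its absolute value on $A$ is at most $2N\tau$. For distinct $v,v'\in A$ we get
$$\sum_i|v(h_i)-v'(h_i)|>8N\beta-4N\tau\ge4N\beta.$$
So $v$ and $v'$ differ by more than $4\beta$ in some coordinate $h_i$.

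*Step 2: staircases are short.* A *staircase of degree $d$* in $B\subseteq A$ is a sequence of pairs $(v_i,p_i)$, with $v_i\in B$, such that
$$\deg p_i\le d,\qquad\|p_i\|\le1,\qquad|p_i(v_i)|\ge\beta^d,\qquad|p_i(v_j)|\le\tau\ \text{ for }j<i.$$
Suppose that one of degree $s$ has length $2N$. In the matrix $(p_i(v_j))$ replace the entries with $j<i$ by zero. The result is triangular, and its determinant has absolute value at least $\beta^{2sN}$.

Its entries lie in $[-1,1]$, so its singular values are at most $2N$. By Lemma 3 it is entrywise within $2\tau$ of a matrix of rank at most $N$. So its $N$ smallest singular values are at most $4N\tau$. This gives $\beta^{2s}\le8N^2\tau=8N^2\beta^2\cdot\beta^{2s}$, which is false since $\beta\le1/(24N)$.

*Step 3: large sets have long staircases.* Put $K=3N\lceil1/\tau\rceil$. We claim that for all integers $q,d\ge0$, every $B\subseteq A$ with $|B|\ge K^q$ has a staircase of degree $d$ and length $\sum_{i\le d}\binom qi$. If $q=0$ or $d=0$, take one point and the constant polynomial $1$. Otherwise we use induction on $q$.

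Divide $[0,1]$ into $\lceil1/\tau\rceil$ intervals of length at most $\tau$. Form at least $|B|/3$ disjoint ordered pairs $(v,v')$ from $B$. Label each pair by an index $i$ from Step 1 and by the interval containing $v(h_i)$. At least $K^{q-1}$ pairs share a label. Let $B_0$ and $B_1$ be the sets of their first and second members.

Let $c$ be a point of the common interval, and put $\ell(v)=(v(h_i)-c)/2$. Then $\|\ell\|\le1$. Moreover $|\ell|\le\tau$ on $B_0$, and $|\ell|\ge(4\beta-\tau)/2\ge\beta$ on $B_1$. By induction, take a staircase of degree $d$ in $B_0$ and one of degree $d-1$ in $B_1$. Multiply the polynomials of the second by $\ell$ and append it to the first. This is a staircase of degree $d$, and Pascal's rule gives the claimed length.

Finally take $q=\lceil s(2N)^{1/s}\rceil$, so that $\binom qs\ge(q/s)^s\ge2N$. Steps 2 and 3 give $|A|<K^q$. The lemma follows from $q\le3sN^{1/s}$ and $\ln K\le Cs\ln(2N/\epsilon)$. ∎

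### 4.2. Generalization Guarantees

We use the standard uniform convergence bound (Anthony and Bartlett, 1999). For a class of events of VC-dimension at most $V$, with $V\ge1$, a sample of size $C(V+\ln(1/\delta))/\eta^2$ estimates all their probabilities within $\eta$, with probability at least $1-\delta$.

**Theorem 2** Let $\epsilon,\delta\in(0,1]$ and $1\le s\le k/2$. The pruning step always returns an $\mathcal F$-closed space $\mathbb H'\subseteq\mathbb H$ with
$$\log_2|\mathbb H'|\le Cs^2N^{1/s}\ln(2N/\epsilon).$$
If $n\ge(D+\ln\frac1\delta)(CN/\epsilon)^{8s+10}$, then with probability at least $1-\delta$,
$$Er^P(\mathbb H')\le Er^P(\mathbb H)+\epsilon.$$

*Proof.* Each class has at most $N$ members, so the size bound follows from Lemma 4.

By Sauer's lemma, the events defining $\hat\Lambda$ produce at most $\sum_{j\le2s}(eq/D)^{jD}$ patterns on any $q\ge D$ blocks. Their VC-dimension is therefore at most $CsD\ln(2s)$. Since $\eta^{-2}=(24N/\epsilon)^{8s+10}$, the stated $n$ makes $P$ plausible with probability at least $1-\delta$.

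In that case, by maximality, some $v\in A$ is within $\epsilon/3$ of $v_P$. Then
$$Er^P(h_v)\le v(h_v)+\epsilon/3\le\inf_hv(h)+2\epsilon/3\le Er^P(\mathbb H)+\epsilon.\qquad∎$$

Applying this result level by level bounds the error of the whole cascade.

**Theorem 3** Let $\epsilon_0,\dots,\epsilon_L,\delta\in(0,1]$ and $\lambda=\ln\frac{L+1}{\delta}$. Put
$$D_0=D,\qquad D_{l+1}=Cs_l^2N_l^{1/s_l}\ln(2N_l/\epsilon_l).$$
Suppose that for each $l<L$, the set $\mathcal T_l\setminus\mathcal T_{l+1}$ has at least $(D_l+\lambda)(CN_l/\epsilon_l)^{8s_l+10}$ tasks with $2s_l$ examples each. Suppose also that $m\ge C(D_L+\lambda)/\epsilon_L^2$. Then with probability at least $1-\delta$, the block cascade satisfies
$$Er^P(h^\diamond)\le Er^P(\mathbb H)+\sum_{l=0}^L\epsilon_l.$$

*Proof.* By Theorem 2, $\mathbb H^{l+1}$ has VC-dimension at most $D_{l+1}$. It is closed under $\mathcal F_l$, and hence under $\mathcal F_{l+1}$. The levels use disjoint tasks, so Theorem 2 applies to each level conditionally on the earlier ones, with failure probability $\delta/(L+1)$. Uniform convergence over $\mathbb H^L$ handles the last step with the same failure probability. Add the errors and take a union bound. ∎

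Only the top level pays for $D$. For fixed block sizes, each later level pays for a root of the order of the preceding group, up to a logarithm.

### 4.3. Removing the Logarithm

We return to a single group and allow more auxiliary tasks.

**Theorem 4** For all $N$, $m$ and $k\ge2$ there is a number $n_0(N,k,m)$ with the following property. If $n\ge D\,n_0$, then some learner with output in $\mathbb H$ satisfies, for all $P$ and $f_1,\dots,f_n$,
$$\sqrt{\mathbb E\,Er^P(h^\diamond)}\le\sqrt{Er^P(\mathbb H)}+C\sqrt{r_k(N)/m}.$$

*Proof.* *Step 1: a finite domain.* Use a first batch of tasks for the pruning step, with $s=1$ and $\epsilon=\delta=1/m$. By Theorem 2,
$$\mathbb E\,Er^P(\mathbb H')\le Er^P(\mathbb H)+2/m,\tag{4}$$
and $|\mathbb H'|$ is bounded in terms of $N$ and $m$. Condition on this batch.

Identify points of $\mathcal X$ that no member of $\mathbb H'$ distinguishes. Since $\mathbb H'$ is $\mathcal F$-closed, $\mathcal F$ permutes the resulting cells. We now regard $P$ as a distribution on the finite set $Z$ of labeled cells. Up to renaming, $Z$ and the induced permutation group belong to a finite list that depends only on $N$ and $m$.

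*Step 2: a fibre close to $P$.* Let $\mathcal M$ be the compact set of all block laws on $Z^k$, with the $\ell_1$ metric. For $\mu\in\mathcal M$ let $\mathcal Q_\mu$ be its fibre. Let $W_\mu$ be the compact set of distributions at $\ell_1$ distance at least $m^{-2}$ from $\mathcal Q_\mu$. Then $U_\mu=\mathcal M\setminus M_k(W_\mu)$ is a relatively open neighborhood of $\mu$. By Lebesgue's number lemma, there is $\kappa>0$ such that every subset of $\mathcal M$ of diameter at most $\kappa$ lies in some $U_\mu$.

Take a second batch so large that the empirical law $\hat\mu$ of its blocks is within $\kappa/2$ of $M_k(P)$ with probability at least $1-1/m$. By Step 1, its size can be chosen to depend only on $N$, $k$ and $m$. Choose $\mu$ such that $U_\mu$ contains every member of $\mathcal M$ within $\kappa/2$ of $\hat\mu$. With probability at least $1-1/m$ we have $M_k(P)\in U_\mu$. On this event some $Q\in\mathcal Q_\mu$ satisfies $\|P-Q\|_1<m^{-2}$.

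*Step 3: the target sample.* Apply the estimator of Theorem 1 for $\mathcal Q_\mu$ to the target sample. On the event of Step 2, we have $\|P^{\otimes m}-Q^{\otimes m}\|_1\le1/m$ and $\rho(P,Q)^2\le m^{-2}$. Since $\rho^2\le2$, replacing $Q$ by $P$ adds only $O(1/m)$ to the bound of Theorem 1, up to a constant factor. The failure of that event adds at most $2/m$. Hence
$$\mathbb E\,\rho(P,\hat Q)^2\le C\,r_k(N)/m.\tag{5}$$

Let $h^\diamond$ minimize $Er^{\hat Q}$ over $\mathbb H'$. For every event $E$, the triangle inequality in $\ell_2(E)$ gives $|P(E)^{1/2}-\hat Q(E)^{1/2}|\le\rho(P,\hat Q)$. Therefore
$$\sqrt{Er^P(h^\diamond)}\le\sqrt{Er^P(\mathbb H')}+2\rho(P,\hat Q).$$
Minkowski's inequality, together with (4) and (5), completes the proof. ∎

## 5. Conjunctions and Feature Swaps

The experiment of (Zweig and Weinshall, 2013) uses conjunction classifiers related by feature swaps. We show that such classifiers and transformations already give the worst case. We first choose the swaps from a linear code, then bound the target error, and finally bound the number of tasks.

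**The code** Let $N\ge2$ and $a=\lfloor\log_2N\rfloor$. Let $u_k(N)$ be the greatest length of a list of vectors in $\mathbb F_2^a$ in which any $k$ or fewer entries are linearly independent. Repeating a nonzero vector gives $u_1(N)=\infty$. The following bounds are classical; see (Alon et al., 1986) for the second.

**Lemma 5** For $k\ge2$, we have $u_k(N)\ge a$ and $u_k(N)\ge\frac14N^{1/\lfloor k/2\rfloor}$. If $k\le a$, then also $u_k(N)\ge\lfloor k2^{a/k}/e\rfloor$.

*Proof.* A basis gives the first bound.

For the second, put $s=\lfloor k/2\rfloor$ and $p=\lfloor(a-1)/s\rfloor$. Then $2^p\ge2^{a/s-1}\ge\frac14N^{1/s}$, so we may assume $p\ge1$. Take the BCH vectors $(1,x,x^3,\dots,x^{2s-1})\in\mathbb F_2^{1+sp}$ for $x\in\mathbb F_{2^p}$. A nonempty set of at most $2s+1$ of them with sum zero has even size. It therefore gives between $1$ and $2s$ distinct nonzero field elements whose power sums of orders $1,3,\dots,2s-1$ vanish. By squaring, the power sums of all orders $1,\dots,2s$ vanish. This contradicts the invertibility of a Vandermonde matrix.

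For the third, put $u=\lfloor k2^{a/k}/e\rfloor$. By the first bound we may assume $u\ge k$. Choose vectors greedily, avoiding all sums of fewer than $k$ earlier ones. Until $u$ have been chosen, fewer than $\sum_{i\le k}\binom ui\le(eu/k)^k\le2^a$ vectors are excluded. ∎

**The tasks** Given $w_1,\dots,w_u\in\mathbb F_2^a$, take $2u$ boolean features indexed by pairs $(j,\sigma)$ with $1\le j\le u$ and $\sigma\in\{0,1\}$. The domain consists of the all-ones vector $x_*$ and the vectors $x_{j,\sigma}$ whose only zero is at $(j,\sigma)$. For $\theta\in\{0,1\}^u$, let $h_\theta$ be the conjunction of the features $(j,\theta_j)$. Then
$$h_\theta(x_*)=1,\qquad h_\theta(x_{j,\sigma})=\sigma\oplus\theta_j.$$
The space $\mathbb H=\{h_\theta\}$ has VC-dimension $u$.

For $y\in\mathbb F_2^a$ put $c(y)=(\langle w_j,y\rangle)_{j\le u}$. Let $f_y$ swap the features $(j,0)$ and $(j,1)$ for every $j$ with $c(y)_j=1$. These maps form a group of order at most $N$, and $\mathbb H$ is closed under it.

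Fix $\omega,\gamma\in(0,1]$. With probability $1-\omega$, the distribution $P_\theta$ produces $(x_*,1)$. Otherwise it draws $(j,\sigma)$ uniformly and produces $x_{j,\sigma}$ with the label $\sigma\oplus\theta_j$, flipped with probability $(1-\gamma)/2$. The hypothesis $h_\theta$ is optimal for $P_\theta$, and $f_yP_\theta=P_{\theta\oplus c(y)}$.

In both proofs below, the target is $P_\theta$ for a uniform $\theta$, and each auxiliary task uses an independent uniform $y$. A lower bound on the average over these choices is also a lower bound on the worst case.

**Results** We can now state the answer to our question.

**Theorem 5** Let $N\ge2$ and $k,D,m\ge1$. Put $\underline d=\min\{D,m,u_k(N)\}$ and $\overline d=\min\{D,m,r_k(N)\}$. Then
$$\frac1{16}\sqrt{\underline d/m}\ \le\ \mathcal E(N,k,D,m)\ \le\ C\sqrt{\overline d/m},$$
$$\frac18\,\underline d/m\ \le\ \mathcal E_0(N,k,D,m)\ \le\ C\,\overline d/m.$$
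In particular:

1. For $k=1$, $\underline d=\overline d=\min\{D,m\}$.
2. For fixed $k\ge2$, both $\underline d$ and $\overline d$ are of order $\min\{D,m,N^{1/\lfloor k/2\rfloor}\}$. For all $k\ge2$, $\overline d\le2k\,\underline d$.
3. For $k\ge2\lceil\log_2N\rceil$, both are of order $\min\{D,m,\log N\}$, with absolute constants. If instead $k=o(\log N)$, then $u_k(N)/\log N\to\infty$.

*Proof.* For the upper bounds, the case $\overline d=m$ is trivial, and the case $\overline d=r_k(N)$ follows by squaring the inequality of Theorem 4. If $\overline d=D$, ignore the auxiliary tasks. Empirical risk minimization has expected excess error at most $C\sqrt{D/m}$. In the noise-free case, the one-inclusion algorithm has expected error at most $CD/m$ (Haussler et al., 1994).

For the lower bounds, take $u=\underline d$ vectors of which any $k$ or fewer are independent. An auxiliary sample involves at most $k$ distinct indices $j$. Given these indices, the bits $c(y)_j$ are independent and uniform. So the law of the auxiliary data does not depend on $\theta$, and we may treat those data as the learner's own randomness.

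For $\mathcal E$, take $\omega=1$ and $\gamma=\frac14\sqrt{u/m}$. If $\theta$ and $\theta'$ differ in one coordinate, the Kullback-Leibler divergence between their target samples is
$$\frac mu\,\gamma\ln\frac{1+\gamma}{1-\gamma}\le\frac{4m\gamma^2}{u}=\frac14.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Hence for each $(j,\sigma)$, the learner disagrees with $h_\theta$ at $x_{j,\sigma}$ with probability at least $1/4$. Each of these $2u$ disagreements costs $\gamma/(2u)$. The expected excess error is at least $\gamma/4$.

For $\mathcal E_0$, take $\gamma=1$ and $\omega=u/(2m)$. Each index $j$ is absent from the target sample with probability at least $1/2$, and then $\theta_j$ is uniform given all the data. The expected error is at least $\omega/4$.

The three special cases follow from Lemma 5 and the definition of $r_k(N)$, taking $s=\lfloor k/2\rfloor$ in the second and $s=\lceil\log_2N\rceil$ in the third. ∎

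The same family shows that, for fixed $k$, the number of tasks must grow at least linearly in both $D$ and $N$ when the target sample is small.

**Theorem 6** Let $N=2^a$ and let $D$ be a multiple of $N$. There are $\mathbb H$ of VC-dimension $D$ and $\mathcal F$ of order $N$ such that every learner, for some noise-free target and some auxiliary tasks, has expected error at least
$$\frac12\Big(1-\frac mD-\frac{nk2^k}{DN}\Big).$$

*Proof.* Take $u=D$ and $\omega=\gamma=1$, and list each vector of $\mathbb F_2^a$ exactly $D/N$ times. The $k$ vectors attached to an auxiliary sample are then independent and uniform. They are linearly dependent with probability at most $2^k/N$.

Condition on all sampled indices. If the vectors of an auxiliary sample are linearly independent, its law does not depend on $\theta$. So $\theta_j$ is uniform given the data, unless $j$ occurs in the target sample or in a linearly dependent auxiliary sample. The expected number of these exceptional indices is at most $m+nk2^k/N$. On every other index the learner errs with probability $1/2$. ∎

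## 6. Summary

We determined the worth of auxiliary tasks that are related to the target by a group of order at most $N$ and supply $k$ examples each. With $k=1$ they may be worthless even for $N=2$, so a cascade that forgets task identity needs some assumption beyond relatedness. For fixed $k\ge2$ they leave the target a problem of dimension $N^{1/\lfloor k/2\rfloor}$, or $D$ if that is smaller. Blocks of size of order $\log N$ are necessary and sufficient to bring this dimension down to order $\log N$. The block cascade carries the reduction through a hierarchy, by passing a short list of classes from each level to the next.

The results concern finite groups and sample sizes, and we make no claim about running time. Two quantitative gaps remain. The number of tasks in Theorem 4 comes from compactness, and our polynomial bound on the number of tasks costs the target a logarithm. Also, when $k$ grows more slowly than $\log N$, our upper and lower bounds on the dimension may differ by a factor of order $k$.
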